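# A Fourth-Root Law for Active Context Selection in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a contextual bandit learner can gain by choosing its contexts when it must recommend a treatment rule from an arbitrary class. Let $n$ be the number of treatments and $d$ the logarithm of the class size. For every class and every context distribution, if some adaptive policy reaches worst-case simple regret $\varepsilon$ in $T$ active rounds, then an ordinary randomized trial reaches $O(\varepsilon)$ in $n\sqrt{dT}/\varepsilon$ passive rounds. For fixed $n$, this is the geometric mean of $T$ and the distribution-free sample size $d/\varepsilon^2$. It follows that, for classes containing the constant rules, active selection improves the minimax regret by a factor of at most $O((nd)^{1/4})$. Both bounds are tight up to logarithmic factors when $d\gtrsim n^5$, even against passive policies that choose treatments adaptively. No fixed allocation over contexts attains this gain: our construction also exploits the order in which contexts are sampled. The geometric-mean law extends to margin conditions, and a version of it holds for every finite reward model.

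## 1 Introduction

Experiments on heterogeneous populations are often run to select a treatment rule, which assigns a treatment to each context. The rule usually has to be interpretable, affordable or legally admissible, so it is selected from a restricted class [KT18]. The experimenter can accept participants as they arrive, or can recruit particular contexts at some cost.

Shahverdikondori, Etesami and Kiyavash [SEK26] measured the value of such recruitment for the class of *all* rules on $k$ contexts. For long horizons they obtained the passive rate $\sqrt{n/T}\sum_x\sqrt{p_x}$ and the active rate $\sqrt{n/T}\,\|\mathbf p\|_{2/3}$. The largest ratio of the two is $\Theta(k^{1/4})$. Their analysis splits the problem into $k$ independent bandits. A restricted class couples the contexts, so that observations in one context can tell the learner where to sample next. This leaves two questions: how large can the gain be for a general class, and does all of it come from reweighting the population?

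We answer both by comparing the active and passive minimax regrets directly, without computing either. A fourth root limits the gain for every class. However, the correct order is $(nd)^{1/4}$, and reweighting accounts only for $d^{1/4}$.

Earlier work on active contexts gives upper bounds for linear rewards [BKL26] and optimal fixed designs for separate groups [HZBW24]. For general classes, the instance-dependent upper and lower bounds of [LRN+22] differ by a factor of order $d$, which is larger than the effect studied here. Active learning lower bounds are typically proved for a worst-case distribution or a particular class [CN08, BDL09, HY15]. Appendix A gives further comparisons and the sources of our techniques.

**Contributions.**

- We prove a geometric-mean law relating active and passive regret for every class, context distribution and horizon, with universal constants (Theorem 3.3).
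- We show that the law is tight across its range, including its dependence on $n$ (Theorem 3.4). The largest gain is therefore $\tilde\Theta((nd)^{1/4})$ in regret (Corollary 3.5), corresponding to $\sqrt{nd}$ in sample size. Fixed allocations save at most a factor $O(\sqrt d)$ in sample size (Proposition 3.6).
- We extend the law to margin conditions (Theorem 4.1) and to finite reward models (Theorem 4.2). In both cases, an active sample size $\varepsilon^{-a}$ forces a passive sample size $O(\varepsilon^{-1-a/2})$.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The letters $C,c$ denote positive universal constants that may change between lines. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$ only.

There are $n\ge2$ treatments and $k$ contexts with a known distribution $\mathbf p$. None of our bounds depends on $k$ or on $\min_xp_x$. An instance $\nu$ assigns to each pair $(x,a)$ a reward distribution on $[0,1]$ with mean $\mu(x,a)$. A *rule* is a map $h:[k]\to[n]$. We fix a class $\mathcal H$ of rules and a number $d\ge\max(1,\log|\mathcal H|)$, and define

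$$V(h)=\sum_xp_x\,\mu(x,h(x)),\qquad \Delta(h)=\max_{g\in\mathcal H}V(g)-V(h),\qquad \rho(g,h)=\sum_{x:\,g(x)\ne h(x)}p_x .$$

Note that $|V(g)-V(h)|\le\rho(g,h)$. A set of rules is *$r$-separated* if its distinct members are at $\rho$-distance at least $r$.

In round $t$, a context $X_t$ is determined, the learner picks a treatment $A_t$, and it observes an independent reward $Y_t\sim\nu_{X_t,A_t}$. After $T$ rounds it recommends some $\hat h\in\mathcal H$. Its simple regret is $\mathbb E\,\Delta(\hat h)$.

### 2.1 Policy Classes

As in [SEK26], a *policy* is a complete learning algorithm. Under a *passive* policy, contexts arrive one at a time as independent draws from $\mathbf p$. Under a *fixed allocation*, they arrive in the same way from a distribution $\mathbf q$ chosen in advance. An *active* policy selects each $X_t$ using the entire history. All three may choose treatments adaptively.

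We write $\mathrm{SR}_{\rm pas}(T)$ and $\mathrm{SR}_{\rm act}(T)$ for the infimum, over passive and active policies respectively, of the worst-case simple regret over $\nu$. Both depend on $(\mathbf p,\mathcal H)$.

### 2.2 Randomized Trial Baseline

A *randomized trial* runs $N$ passive rounds with uniformly random treatments and computes

$$\hat V(h)=\frac nN\sum_{t=1}^NY_t\,\mathbf 1\{A_t=h(X_t)\}.$$

Empirical welfare maximization over $\mathcal G\subseteq\mathcal H$, written $\mathrm{EWM}(\mathcal G)$, recommends a maximizer of $\hat V$ in $\mathcal G$ [KT18]. Its gap is at most $\min_{g\in\mathcal G}\Delta(g)+\mathrm{osc}(\mathcal G)$, where

$$\mathrm{osc}(\mathcal G)=\max_{g,h\in\mathcal G}\big[(\hat V-V)(g)-(\hat V-V)(h)\big].$$

## 3 Unrestricted Rewards

We first prove the law, then show that it is tight, and finally isolate the part of the gain that is due to reweighting. Omitted proofs are in Appendix B.

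### 3.1 The Geometric-Mean Law

A good active policy can exist only if the class has small metric entropy at every scale.

**Lemma 3.1 (Active Regret Bounds Entropy).** *If $\mathrm{SR}_{\rm act}(T)<\varepsilon$ and $r\ge16\varepsilon$, then every $r$-separated subset of $\mathcal H$ has log-cardinality at most $2048\,T\varepsilon^2/r^2$.*

Entropy of this form controls the error of a randomized trial.

**Lemma 3.2 (Entropy Bounds Passive Error).** *Suppose that, for every $r>0$, every $r$-separated subset of $\mathcal G$ has log-cardinality at most $\Lambda^2/r^2$. With $D=\log|\mathcal G|$,*

$$\big(\mathbb E\,\mathrm{osc}(\mathcal G)^4\big)^{1/4}\le C\Big(\sqrt{n\Lambda\sqrt D/N}+nD/N\Big).$$

**Theorem 3.3 (Geometric-Mean Law).** *For all $\mathbf p$, $\mathcal H$ and all horizons $T,N\ge1$,*

$$\mathrm{SR}_{\rm pas}(N)\le C\left(\mathrm{SR}_{\rm act}(T)+\sqrt{\mathrm{SR}_{\rm act}(T)\cdot\frac{n\sqrt{dT}}N}\right).$$

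*In particular, if $\mathrm{SR}_{\rm act}(T)\le\varepsilon$, then a randomized trial with $N\ge n\sqrt{dT}/\varepsilon$ rounds achieves worst-case regret $C\varepsilon$.*

*Proof.* Fix $\varepsilon>\mathrm{SR}_{\rm act}(T)$, and put $\lambda=n\sqrt{dT}/N$ and $r_0=16\varepsilon+\sqrt{\varepsilon\lambda}$. Let $\mathcal G$ be a maximal $r_0$-separated subset of $\mathcal H$. It contains a rule with gap at most $r_0$.

By Lemma 3.1, the hypothesis of Lemma 3.2 holds with $\Lambda=46\varepsilon\sqrt T$ for $r\ge r_0$. It also holds for smaller $r$, because $\mathcal G$ itself is $r_0$-separated. Moreover, $D\le\min(d,\Lambda^2/r_0^2)\le\Lambda\sqrt d/r_0$. So $\mathrm{EWM}(\mathcal G)$ has regret at most

$$r_0+C\big(\sqrt{\varepsilon\lambda}+\varepsilon\lambda/r_0\big)\le C\big(\varepsilon+\sqrt{\varepsilon\lambda}\big).$$

Let $\varepsilon$ decrease to $\mathrm{SR}_{\rm act}(T)$. ∎

The proof uses $d$ only to bound $\log|\mathcal G|$. Hence, at accuracy $\varepsilon$, one may replace $d$ by the metric entropy of $\mathcal H$ at scale $\varepsilon$.

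### 3.2 Gap Between Active and Passive Policies

Theorem 3.3 pays a factor $n$, which might seem to be an artifact of assigning treatments uniformly. For the unrestricted class, the rates of [SEK26] satisfy the law with $\sqrt n$ in its place. Our main construction shows that, in general, no passive policy avoids the factor $n$.

**Theorem 3.4 (Tightness).** *Let $n\ge200$, $d\ge Cn^5$ and $r\in(0,1]$. There are $\mathbf p$ and $\mathcal H$ with $\log|\mathcal H|\le d$ such that, for all $T\ge Cnd\log^2(d)/r$,*

$$\mathrm{SR}_{\rm act}(T)\in\tilde O\Big(r\sqrt{d/T}\Big),\qquad \mathrm{SR}_{\rm pas}(T)\in\tilde\Omega\Big(\sqrt{nrd/T}\Big).$$

*If $r\ge\sqrt{n/d}$, the class can be taken to contain the $n$ constant rules.*

For every $r$, these rates meet Theorem 3.3 at $N=T$ with equality, up to logarithms.

**Proof sketch.** We group the treatments into about $n/2$ pairs, called blocks. A rule selects a block and a word, which tells it which of the two treatments to give in each context. Words close to certain "closed" codewords of a polynomial code are forbidden. Deciding whether a codeword is closed takes $n+1$ lookups, each at an address given by the previous one.

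An active policy evaluates each block cheaply by local testing and decoding, and then learns only the best block. A passive policy must wait for the contexts that the next lookup needs, and runs out of time. Its only alternative is to read a constant fraction of a block, which it can afford for few blocks. ∎

**Corollary 3.5 (Fourth-Root Law).** *If $\mathcal H$ contains the constant rules, then for every $\mathbf p$ and $T$,*

$$1\le\frac{\mathrm{SR}_{\rm pas}(T)}{\mathrm{SR}_{\rm act}(T)}\le C(nd)^{1/4}.$$

*For all $n\ge2$ and $d\ge Cn^5$, some such pair $(\mathbf p,\mathcal H)$ has ratio $\tilde\Omega((nd)^{1/4})$ at all large horizons.*

A normalization such as the constant rules is necessary. Two rules that differ only on one very rare context give an arbitrarily large ratio.

### 3.3 Fixed Allocations

The optimal policy of [SEK26] is the fixed allocation $q_x\propto p_x^{2/3}$. For fixed allocations, the law does hold with $\sqrt n$.

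**Proposition 3.6 (Limit of Reweighting).** *If a fixed allocation has worst-case regret at most $\varepsilon$ at horizon $T$, then for all $N\ge2T$,*

$$\mathrm{SR}_{\rm pas}(2N)\le\varepsilon+C\sqrt{ndT}/N+e^{-T/4}.$$

*If $\mathcal H$ contains the constant rules, $O(\sqrt d\,T)$ passive rounds therefore give regret $O(\varepsilon)$.*

Thus the saving of $\sqrt k$ in sample size found in [SEK26], where $d=k\log n$, is nearly the most that reweighting can achieve for any class of that size. Theorem 3.4 exceeds it by a factor $\sqrt n$, up to logarithms.

## 4 Structured Rewards

The largest savings known in active learning arise under assumptions on the rewards. We treat two standard kinds.

### 4.1 Margin Conditions

Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Let $\mathcal E(\phi)$ be the set of instances having an optimal rule $h^*\in\mathcal H$ with

$$\rho(h,h^*)\le\phi(\Delta(h))\qquad\text{for all }h\in\mathcal H .$$

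The choice $\phi(s)\propto s^\alpha$ is the Bernstein form of Tsybakov's condition [Tsy04].

**Theorem 4.1 (Law under a Margin Condition).** *Suppose that an active policy with horizon $T\ge d$ has regret at most $\varepsilon$ on $\mathcal E(6\phi)$. Then $\mathrm{EWM}(\mathcal H)$ with $N$ rounds has regret at most $C(\varepsilon+n\sqrt{dT}/N)$ on $\mathcal E(\phi)$.*

Here the passive policy needs no knowledge of $\mathbf p$, $\phi$, $\varepsilon$ or $T$. Read in reverse, the theorem turns any passive lower bound into an active one. If passive policies need more than $N$ rounds for regret $2C\varepsilon$ on $\mathcal E(\phi)$, then

$$\max(T,d)\ge\frac{N^2\varepsilon^2}{n^2d}.$$

For two treatments, this maps the worst-case passive rate $d\varepsilon^{\alpha-2}$ [Tsy04, MN06] to $d\varepsilon^{2\alpha-2}$. That is the known active lower bound [CN08, HY15], and it is attained up to logarithms when the disagreement coefficient is bounded [Han11]. Theorem 4.1 gives this implication for each class and distribution separately.

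### 4.2 Finite Reward Models

Let $\mathcal F$ be any finite set of mean functions with values in $[1/4,3/4]$, and let $\|f\|=\sum_xp_x\max_a|f(x,a)|$. No law holds on $\mathcal F$ alone, because a context of negligible mass could reveal the true function. It is enough to ask that the active policy tolerate slight misspecification.

**Theorem 4.2 (Law for Robust Policies).** *Let $0<\eta\le\varepsilon$. Suppose that an active policy with horizon $T$ has regret at most $\varepsilon$ on every Bernoulli instance within distance $\eta$ of $\mathcal F$. Then a randomized trial with*

$$N\ge Cn\log(2|\mathcal F|)\sqrt T/\eta$$

*rounds yields, on every instance with means in $\mathcal F$, a rule with gap at most $22\varepsilon$ with probability at least $3/4$.*

## 5 Conclusion

For any class containing the constant rules, choosing contexts improves the minimax simple regret by at most a fourth root of $nd$. This order is attained, and attaining it takes more than reweighting the population.

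Our tightness result loses logarithmic factors, assumes $d\gtrsim n^5$, and uses the requirement that the recommendation lie in $\mathcal H$. We do not know the sharp dependence on $n$ without the last two conditions, or whether Theorem 4.2 is sharp in $n$ and $|\mathcal F|$. Our results concern sample size and make no claim about computation.

# Appendix

## A Further Discussion on Related Work

**Choosing Contexts.** The two-thirds allocation also appears in [HZBW24], as the minimax stratified design for two treatments. The gains in [BKL26] rely on a correctly specified linear model, whereas Section 3 assumes nothing about the rewards.

**Active Learning.** When the best classifier has error $\beta$, the classical passive and active lower bounds are $d\beta/\varepsilon^2$ and $d\beta^2/\varepsilon^2$ [BDL09]. These two expressions also stand in the geometric-mean relation. Design-based upper bounds for general classes appear in [KZJJ21]. We know of no earlier statement of the relation for every class and distribution.

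**Techniques.** Lemmas 3.1 and 3.2 use classical tools: Fano's inequality for adaptive queries [RR11], learning with a cover [BI91], and chaining and peeling [MN06]. Theorem 4.1 also uses Ekeland's variational principle [Eke74]. Proposition 3.6 and Theorem 4.2 use the observation of [KT00] that heavily queried coordinates have little mass.

Two ideas in Theorem 3.4 come from earlier work. Blocks that are cheaper to evaluate than to optimize separate adaptive from non-adaptive linear bandit designs in [MXJ26]. Encoding a sequential lookup problem with locally testable and decodable codes is the method of [CG17]. Here the active policy must handle all real-valued rewards at every accuracy, and the lower bound must hold against fully sequential treatment choices.

## B Omitted Proofs

We begin with a form of Fano's inequality.

**Lemma B.1 (Packing).** *Let $h_1,\dots,h_M\in\mathcal H$ be $r$-separated. Let $\nu_1,\dots,\nu_M$ be Bernoulli instances whose means lie in $[1/4,3/4]$ and differ pointwise by at most $\gamma$. Suppose that $\Delta_{\nu_i}(g)\ge\kappa\rho(g,h_i)$ for all $i$ and $g\in\mathcal H$, where $\kappa>0$. If an active policy with horizon $T$ has regret at most $\kappa r/8$ on each $\nu_i$, then $\log M\le32T\gamma^2$.*

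*Proof.* Assume $M\ge2$, and let $P_i$ be the law of the interaction under $\nu_i$. The events $\{\rho(\hat h,h_i)<r/2\}$ are disjoint. By Markov's inequality, the $i$-th has $P_i$-probability at least $3/4$.

The chain rule and $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give $\mathrm{KL}(P_i\|P_j)\le16T\gamma^2/3$. Let $\bar P$ be the average of the $P_i$. Convexity and data processing give

$$\frac{16}3T\gamma^2\ge\frac1M\sum_i\mathrm{KL}(P_i\|\bar P)\ge\mathrm{kl}\Big(\frac34,\frac1M\Big)\ge\frac16\log M .$$

The last step is a direct computation for $M=2$. For $M\ge3$ it follows from $\mathrm{kl}(3/4,1/M)\ge\frac34\log M-0.57$. ∎

### B.1 Proofs of Section 3.1

#### B.1.1 Proof of Lemma 3.1

Let $h_1,\dots,h_M$ be $r$-separated, and put $\gamma=8\varepsilon/r\le1/2$. Give $\nu_i$ the means $\frac14+\gamma\mathbf 1\{a=h_i(x)\}$. Then $\Delta_{\nu_i}(g)=\gamma\rho(g,h_i)$, and Lemma B.1 applies with $\kappa=\gamma$. ∎

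#### B.1.2 Proof of Lemma 3.2

Assume $|\mathcal G|\ge2$. The difference $\hat V(g)-\hat V(h)$ is an average of $N$ independent terms, each bounded by $n$ and with second moment at most $2n\rho(g,h)$. Consider $M\ge2$ pairs of rules, each at distance at most $r$. By Bernstein's inequality, a union bound and integration of the tail, their largest deviation has $L^4$ norm at most

$$C\Big(\sqrt{nr\log(M)/N}+n\log(M)/N\Big).\tag{1}$$

Put $\mathcal G_{-1}=\mathcal G$ and $r_j=2^j\Lambda/\sqrt D$. For $j\ge0$, let $\mathcal G_j$ be a maximal $r_j$-separated subset of $\mathcal G_{j-1}$, stopping at the first singleton. Link each member of $\mathcal G_{j-1}$ to a member of $\mathcal G_j$ within distance $r_j$.

Every rule is joined to the final singleton by one link per level, and $\log|\mathcal G_{j-1}|\le4^{1-j}D$. Summing (1) over the levels gives

$$\|\mathrm{osc}(\mathcal G)\|_{L^4}\le C\sum_{j\ge0}\Big(2^{-j/2}\sqrt{n\Lambda\sqrt D/N}+4^{-j}nD/N\Big).\qquad∎$$

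### B.2 Proofs of Section 3.2

#### B.2.1 Construction for Theorem 3.4

**The code.** Let $Q$ be the largest power of two with $32Q^2\log_2^2Q\le d$. Since $d\ge Cn^5$, we have $Q\ge n^2$, and $Q$ exceeds any fixed constant we need. Let $L$ be the power of two in $[4\log_2Q,8\log_2Q)$. Put

$$K=Q^2,\qquad W=K/64,\qquad b=4L\log_2Q,\qquad B=\lfloor n/2\rfloor,\qquad\delta=2^{-10}.$$

Then $cd\le Kb\le d$. Let $\mathbb F\supset\mathbb F_Q$ be the field with $Q^{2L}$ elements. A *cell* is a point of $\mathbb F_Q^2$, and a *word* is a map from cells to $\mathbb F$. We write $\mathrm{dist}$ for relative Hamming distance and $\mathrm{avg}$ for the average over cells.

The code $\mathcal C$ consists of the words given by polynomials over $\mathbb F$ of degree less than $Q/8$ in each variable. By the Schwartz–Zippel lemma, distinct codewords are at distance at least $3/4$. We use the following special case of the bivariate testing theorem.

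**Theorem B.2 ([PS94]).** *Suppose that every row of the word $y_1$ and every column of the word $y_2$ is a polynomial of degree less than $Q/8$. If $\mathrm{dist}(y_1,y_2)<4\delta$, then $\mathrm{dist}(y_1,\mathcal C)<8\delta$.*

**Probes.** The values on a fixed $Q/8\times Q/8$ subgrid are free coordinates for $\mathcal C$. Split its $W$ cells into $L$ equal groups. A *probe* is a linear functional $\chi\mapsto\chi(z_1)+\dots+\chi(z_L)$ on $\mathcal C$, with one cell from each group.

The number of probes, $(W/L)^L$, divides $|\mathbb F|$. Fix a map $u\mapsto\psi_u$ from $\mathbb F$ onto the probes with fibers of equal size. For uniform $u$ and any linear space $U$ of functionals,

$$\dim U\le W/4\quad\Longrightarrow\quad\mathbb P(\psi_u\in U)\le2^{-L}\le Q^{-4}.\tag{2}$$

To see this, identify functionals with their coefficient vectors. Members of $U$ are determined by their entries on some $\dim U$ coordinates. If $m_j$ of these lie in group $j$, then $U$ contains at most $\prod_j(m_j+1)\le(W/(2L))^L$ probes.

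**Open and closed codewords.** The *chain* of a codeword $\chi$ is defined by $u_0=0$ and $u_t=\psi_{u_{t-1}}(\chi)$. Fix $\mathcal O\subset\mathbb F$ of density $\theta\in[1/B,2/B]$. Call $\chi$ *open* if $u_{n+1}\in\mathcal O$, and *closed* otherwise. Let

$$\mathcal Y=\{y:\mathrm{dist}(y,\chi)\ge\delta\text{ for every closed }\chi\}.$$

**Contexts and rules.** Let $e:\mathbb F\to\{0,1\}^b$ write a symbol in binary and append the complement. For each cell $z$ and each $\ell\in[b]$ there is a context $(z,\ell)$ of probability $r/(Kb)$. One further context has probability $1-r$.

For a *block* $i\in[B]$ and a word $y$, the rule $h_{i,y}$ gives treatment $2i-e(y(z))_\ell$ at $(z,\ell)$, and treatment 1 at the further context. The $2Kb$ pairs $((z,\ell),a)$ with $a\in\{2i-1,2i\}$ are the *items* of block $i$.

Let $\mathcal H=\{h_{i,y}:i\in[B],\,y\in\mathcal Y\}$, with the constant rules added if $r\ge\sqrt{n/d}$. Then $\log|\mathcal H|\le Kb\le d$.

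#### B.2.2 Proof of Theorem 3.4: The Active Bound

For a table $v:\mathbb F_Q^2\times\mathbb F\to\mathbb R$, let $F(v)=\max_{y\in\mathcal Y}\mathrm{avg}_z\,v(z,y(z))$. This function is 1-Lipschitz in the supremum norm. *Inspecting* a cell $z$ reveals $v(z,\cdot)$.

**Lemma B.3 (Local Evaluation).** *There is a randomized procedure that is given $\zeta>0$ and a full table $v'$, and inspects $O(nQ\log^2Q)$ cells of $v$. If $\|v-v'\|_\infty\le\zeta$, it estimates $F(v)$ within $C\zeta/\sqrt Q$ with probability at least $1-Q^{-2}$.*

*Proof.* Let $y(z)$ maximize $v(z,\cdot)$, with ties broken in a fixed order. Let $F^+=\mathrm{avg}_z\,v(z,y(z))$.

*Step 1: a formula.* If $\mathrm{dist}(y,\mathcal C)\ge\delta$, or if $y$ is within $1/64$ of an open codeword, then $y\in\mathcal Y$ and $F(v)=F^+$.

Suppose instead that $y$ is within $1/64$ of a closed codeword $\chi$. Put

$$w(z)=\max_\sigma v(z,\sigma)-\max_{\sigma\ne\chi(z)}v(z,\sigma).$$

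Every word in $\mathcal Y$ differs from $\chi$ on at least $\delta K$ cells, and loses at least $w(z)$ on each. Conversely, take the $\delta K$ cells with smallest $w$, use the best symbol other than $\chi(z)$ there, and keep $y$ elsewhere. The resulting word has distance between $\delta$ and $\delta+1/64$ from $\chi$, so it lies in $\mathcal Y$. Therefore

$$F(v)=F^+-\max_t\big\{\delta t-\mathrm{avg}_z\,(t-w(z))_+\big\},\tag{3}$$

where the maximum is attained at the $\delta K$-th smallest value $t^*$ of $w$.

*Step 2: testing.* Let $y_1$ and $y_2$ be obtained from $y$ by replacing each row, respectively each column, by a nearest polynomial of degree less than $Q/8$. Put $\tau=\mathrm{dist}(y,y_1)+\mathrm{dist}(y,y_2)$, so that $\tau\le2\,\mathrm{dist}(y,\mathcal C)$. Inspecting $O(\log Q)$ random rows and columns estimates $\tau$ within $\delta$ with probability at least $1-Q^{-4}$.

If the estimate is at least $3\delta$, then $\mathrm{dist}(y,\mathcal C)\ge\delta$ and $F(v)=F^+$. Otherwise $\tau<4\delta$, and Theorem B.2 gives a codeword $\chi$ with $\mathrm{dist}(y,\chi)<12\delta<1/64$.

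*Step 3: decoding.* In the latter case, consider a line $\xi\mapsto z_0+\xi z_1$, where $\xi\in\mathbb F_Q$, the cell $z_0$ is arbitrary and $z_1$ is uniform. On it, $\chi$ is a polynomial of degree less than $Q/4$. The expected fraction of its points with $y\ne\chi$ is at most $1/64+1/Q\le1/32$. With probability at least $7/8$ this fraction is below $1/4$, and the nearest such polynomial then recovers $\chi$ on the whole line.

A majority over $O(\log Q)$ lines thus finds $\chi(z_0)$ with probability at least $1-Q^{-4}$. Doing this $(n+1)L$ times follows the chain and decides whether $\chi$ is open.

*Step 4: averaging.* Suppose that $f(z)$ is computable from $v(z,\cdot)$ and, if needed, $\chi(z)$. Suppose also that we know a function $f'$ with $\|f-f'\|_\infty\le4\zeta$. When $z_0$ and $z_1$ are both uniform, the points of the line are pairwise independent. By Chebyshev's inequality and Step 3, one line estimates $\mathrm{avg}(f-f')$ within $12\zeta/\sqrt Q$ with probability at least $3/4$. A median over $O(\log Q)$ lines raises this to $1-Q^{-4}$.

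Taking $f'(z)=\max_\sigma v'(z,\sigma)$ estimates $F^+$. For the second term of (3) we take $f_t=(t-w)_+$ and distinguish two cases, using $v'$ alone.

- Suppose that the two largest entries of $v'(z,\cdot)$ differ by at most $2\zeta$ on at least $\delta K$ cells. Then $w\le4\zeta$ on these cells, so $t^*\in[0,4\zeta]$. On that interval use $f'_t=0$.
- Otherwise, the maximizers of $v'$ agree with $y$ outside $\delta K$ cells. The nearest codeword to them is $\chi$, which is therefore known in full. The analogue $w'$ of $w$ computed from $v'$ satisfies $\|w-w'\|_\infty\le2\zeta$. This places $t^*$ in a known interval of length $4\zeta$. Use $f'_t=(t-w')_+$.

The objective in (3) is 1-Lipschitz in $t$. So it suffices to estimate it on a grid of mesh $\zeta/\sqrt Q$ in the interval, using the same lines for all grid points. A union bound over all estimates completes the proof. ∎

We now describe the active policy. For block $i$, put

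$$v_i(z,\sigma)=\frac1b\sum_{\ell=1}^b\mu\big((z,\ell),\,2i-e(\sigma)_\ell\big).$$

Then $V(h_{i,y})$ equals $r\,\mathrm{avg}_z\,v_i(z,y(z))$ plus a term that does not depend on $(i,y)$.

For an integer $m\ge1$, let $v_i'$ be the empirical table from $m$ pulls per item, and $v_i''$ the empirical table from $nm$ pulls per item. The policy samples a cell of $v_i''$ only when it is inspected. Let $E'=\max_i\|v_i'-v_i\|_\infty$, $E''=\max_i\|v_i''-v_i\|_\infty$ and $\zeta=C\sqrt{\log(Q)/m}$. By Hoeffding's inequality, $E'$ and $\sqrt nE''$ have $L^2$ norm at most $\zeta$, and both are at most $\zeta/2$ with probability at least $1-1/(2n)$.

The policy proceeds as follows.

1. Sample every table $v_i'$ in full.
2. Estimate each $F(v_i'')$ by Lemma B.3, and clip the estimate to $[F(v_i')-\zeta,F(v_i')+\zeta]$. Call the result $\hat F_i$.
3. For the block with the largest $\hat F_i$, sample $v_i''$ in full and recommend its empirically best rule.

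Since $Bn\le Q$, this takes $O(nmKb\log^2Q)$ rounds. Relative to the best block rule, the gap is at most $2r\max_i|\hat F_i-F(v_i)|+2rE''$.

With probability at least $1-1/n$, the maximum here is $O(\zeta/\sqrt n)$. By the clipping, it never exceeds $\zeta+E'$. The Cauchy–Schwarz inequality therefore bounds the expected gap by $O(r\zeta/\sqrt n)$. Take the largest $m$ that fits in $T/2$ rounds. The assumption on $T$ gives $m\ge1$, and the expected gap is $\tilde O(r\sqrt{d/T})$.

If the constant rules are present, divide the remaining rounds equally among them and the selected rule, draw contexts from $\mathbf p$, and recommend the empirical best. This adds $O(\sqrt{n\log(n)/T})$, which is $\tilde O(r\sqrt{d/T})$ because $r\ge\sqrt{n/d}$. ∎

#### B.2.3 Proof of Theorem 3.4: The Passive Bound

Fix a passive policy, and put

$$c_0=10^{-6},\qquad\eta=c_0/b,\qquad J=\lceil rT/(nKb)\rceil,\qquad\gamma=\eta/(2\sqrt J).$$

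**The prior.** Draw independent uniform codewords $\chi_1,\dots,\chi_B$. All rewards are Bernoulli. The item $((z,\ell),2i-e(\chi_i(z))_\ell)$ has mean $1/2+\gamma$, and every other mean is $1/2$.

Call block $i$ open if $\chi_i$ is open. In that case $h_{i,\chi_i}\in\mathcal H$ has value $1/2+r\gamma$. A rule from a closed block gets at least one bit wrong in each of $\delta K$ cells. A constant rule has value at most $1/2+r\gamma/2$, because $e$ is balanced. Hence, if some block is open, every rule outside the open blocks has gap at least $r\gamma\delta/b$.

**Generating the rewards.** Divide the successive rewards of each item into *chunks* of length $J$. By Pinsker's inequality, the two possible laws $P_0,P_1$ of a chunk are within total variation $2\gamma\sqrt J=\eta$. So $P_j=(1-\eta)P_*+\eta P_j'$ for a common law $P_*$ and some laws $P_0',P_1'$.

Mark each chunk independently with probability $\eta$. An unmarked chunk is drawn from $P_*$. When a marked chunk of block $i$ at cell $z$ starts, we *read* $\chi_i(z)$ and draw the chunk from the appropriate $P_j'$. This generates the correct rewards. The marks of unstarted chunks are independent of the past, the codewords and the context sequence.

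The expected number of started chunks is at most $nKb+rT/J\le2nKb$. So the expected number of reads is at most $2c_0nK$. Call a block *heavy* once $W/16$ of its cells have been read. Since $n\le3B$,

$$\mathbb E[\text{number of heavy blocks}]\le2048c_0n\le0.007B.\tag{4}$$

**Windows.** Split the horizon into $n$ consecutive windows of length at most $2T/n$. Suppose that the context $x=(z,\ell)$ arrives $m_x$ times in window $t$. Each item at $x$ can then start at most $\lceil m_x/J\rceil$ new chunks in that window. Let $S_{i,t}$ be the set of cells containing an item of block $i$ for which one of these next chunks is marked. Every read of $\chi_i$ during window $t$ is at a cell of $S_{i,t}$.

The sum $\sum_xm_x$ is binomial with mean at most $2JKb$, so it exceeds $4JKb$ with probability at most $e^{-cK}$. Otherwise $S_{i,t}$ involves at most $10Kb$ chunks, of which at most $10c_0K\le W/32$ are marked in expectation. A second Chernoff bound gives

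$$\mathbb P(|S_{i,t}|>W/16)\le2e^{-cK}.\tag{5}$$

**An observer.** Let $\omega$ consist of the context sequence, the policy's random seed, all marks, and a sample from each of $P_*,P_0',P_1'$ for every chunk. It is independent of the codewords. Given $\omega$, the interaction depends on the codewords only through the reads.

Consider an observer who knows $\omega$, sees all reads, and makes the following further evaluations without affecting the policy. Initially every block is *live*.

- At the start of window $t$, it evaluates the chain element $u_t=\psi_{u_{t-1}}(\chi_i)$ of each live block.
- At the end of a window, it *retires* each live block that has become heavy, by evaluating the rest of its chain up to $u_{n+1}$.
- After the last window, it also retires the block of the recommended rule, if there is one and it is still live.

The observer only sees adaptively chosen linear functionals of independent uniform vectors. So a functional of $\chi_i$ outside the span of those already evaluated on $\chi_i$ is uniform, given everything observed.

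Just before the observer evaluates some $u_t$ with $t\le n$ in block $i$, let $U$ be the span of $\psi_{u_{t-1}}$ and all functionals already evaluated on $\chi_i$. If this is the start of window $t$, add to $U$ the evaluations at the cells of $S_{i,t}$. In both cases, $U$ is determined before $u_t$ is seen. Declare a *failure* when $|S_{i,t}|>W/16$ at the start of a window, or when $\psi_{u_t}\in U$.

Until the first failure, each evaluated probe lies outside the span of the earlier evaluations in its block. This holds for $\psi_0$, which is nonzero and is evaluated first. It holds for $\psi_{u_t}$ because the corresponding $U$ contains every functional evaluated before $\psi_{u_t}$. Hence each new chain element is conditionally uniform.

Until the first failure we also have $\dim U\le W/8+n+1\le W/4$. By (2) and (5), a failure occurs with probability at most $Bn(Q^{-4}+2e^{-cK})\le0.01$.

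**Conclusion.** Whenever some $u_{n+1}$ is evaluated before any failure, it lies in $\mathcal O$ with conditional probability $\theta$. The recommended block is always retired, and every other retired block is heavy. By (4) and $B\ge100$,

$$\mathbb P(\hat h\text{ belongs to an open block})\le0.01+\tfrac2B(1+0.007B)\le0.1.$$

Evaluating a single chain with no reads, and using (2) again, shows that each block is open with probability at least $\theta(1-nQ^{-4})\ge0.9/B$. By independence, some block is open with probability at least $1-e^{-0.9}>0.5$.

The Bayes regret is therefore at least $0.4\,r\gamma\delta/b$. Since $T\ge nKb/r$, we have $J\le2rT/(nKb)$. Thus

$$\mathrm{SR}_{\rm pas}(T)\ge c\,b^{-2}\sqrt{nrKb/T}\in\tilde\Omega\Big(\sqrt{nrd/T}\Big).\qquad∎$$

#### B.2.4 Proof of Corollary 3.5

An active policy can draw contexts from $\mathbf p$, so the ratio is at least one.

Restrict attention to rewards that do not depend on the context. A constant rule is then optimal, and recommending $h$ amounts to recommending the random arm $h(X)$ with $X\sim\mathbf p$. The lower bound for $n$-armed bandits [LS20, Chapter 33] gives

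$$\varepsilon:=\mathrm{SR}_{\rm act}(T)\ge c\min\big(1,\sqrt{n/T}\big).\tag{6}$$

For $T<n$, this bounds the ratio by a constant. For $T\ge n$, it gives $n\sqrt{d/T}\le C\sqrt{nd}\,\varepsilon$. Theorem 3.3 with $N=T$ then yields $\mathrm{SR}_{\rm pas}(T)\le C(nd)^{1/4}\varepsilon$.

For $n\ge200$, Theorem 3.4 with $r=\sqrt{n/d}$ gives the ratio $\tilde\Omega(\sqrt{n/r})=\tilde\Omega((nd)^{1/4})$. For $n<200$, the unrestricted class on $k=\lfloor d/\log n\rfloor$ contexts gives $\Omega(k^{1/4})=\Omega((nd)^{1/4})$ by [SEK26]. ∎

### B.3 Proof of Proposition 3.6

Let $\mathbf q$ be the allocation. Put $\kappa=N/(2T)\ge1$ and $S=\{x:q_x>\kappa p_x\}$, so that $p(S)\le1/\kappa$.

Use the first $N$ rounds for a randomized trial, and estimate each $V_S(h)=\sum_{x\in S}p_x\mu(x,h(x))$ by restricting the sum in $\hat V$ to $X_t\in S$. Choose means $\hat\mu:S\times[n]\to[0,1]$ whose values match these estimates as closely as possible, uniformly over $\mathcal H$. The true means are a candidate, so the fitted values have at most twice the error of the estimates. By Bernstein's inequality, their expected uniform error is at most

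$$\min\Big\{\frac1\kappa,\ C\sqrt{\frac{nd}{\kappa N}}+\frac{Cnd}N\Big\}\le C\sqrt{\frac{nd}{\kappa N}}\le\frac{C\sqrt{ndT}}N.\tag{7}$$

Use the next $N$ rounds to simulate the given policy on the hybrid instance that is Bernoulli with means $\hat\mu$ on $S$ and equals $\nu$ elsewhere. Pass an arrival $x\notin S$ to the policy with probability $q_x/(\kappa p_x)$, and return the real reward. When an arrival is not passed, run a synthetic round with conditional probability $q(S)/(\kappa-q(S^c))$, read as zero if $q(S)=0$. That round uses a context drawn from $q(\cdot\mid S)$ and a reward drawn from $\hat\mu$.

Each arrival now independently triggers a simulated round with probability $1/\kappa$, and the context of that round has law $\mathbf q$. Fewer than $T$ rounds are triggered with probability at most $e^{-T/4}$. The policy has regret at most $\varepsilon$ on the hybrid instance, and returning to $\nu$ costs at most twice (7). The last claim follows from (6) with $N=2\lceil\sqrt d\,\rceil T$. ∎

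### B.4 Proofs of Section 4

#### B.4.1 Proof of Theorem 4.1

Fix $\nu\in\mathcal E(\phi)$. Put $\lambda=n\sqrt{dT}/N$ and $s_0=\max(16\varepsilon,\lambda)$. For $s\ge s_0$, let $\mathcal H_s=\{h\in\mathcal H:\Delta(h)\le s\}$. We claim that any $r$-separated rules $g_1,\dots,g_M\in\mathcal H_s$ satisfy

$$\log M\le128\,Ts^2/r^2.\tag{8}$$

For $r<8s$, this follows from $\log M\le d\le T$. So assume $r\ge8s$ and $M\ge2$. The margin condition gives $r\le2\phi(s)$.

Put $\gamma=2s/r\le1/4$, and let $h_i$ maximize $V(g)-2\gamma\rho(g,g_i)$ over $g\in\mathcal H$. Comparing with $g_i$ gives $h_i\in\mathcal H_s$ and $\rho(h_i,g_i)\le s/(2\gamma)=r/4$. So the $h_i$ are $r/2$-separated. Comparing with an arbitrary $g$ gives $V(g)-V(h_i)\le2\gamma\rho(g,h_i)$.

Let $\nu_i$ be the Bernoulli instance with means $\frac14+\frac14\mu(x,a)+\gamma\mathbf 1\{a=h_i(x)\}$. By the last inequality, $h_i$ is optimal for $\nu_i$, and the gaps are

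$$\Delta_i(g)=\tfrac14\big(V(h_i)-V(g)\big)+\gamma\rho(g,h_i)\ge\tfrac\gamma2\rho(g,h_i).$$

We check that $\nu_i\in\mathcal E(6\phi)$, using the fact that $\phi(t)/t$ is nonincreasing.

- If $\Delta_i(g)\le s$, then $\rho(g,h_i)\le r\Delta_i(g)/s\le2\phi(s)\Delta_i(g)/s\le2\phi(\Delta_i(g))$.
- If $\Delta_i(g)>s$, then $\Delta(g)\le4\Delta_i(g)+s\le5\Delta_i(g)$. Hence $\rho(g,h_i)\le\phi(5\Delta_i(g))+\phi(s)\le6\phi(\Delta_i(g))$.

The active policy therefore has regret at most $\varepsilon\le s/16=\gamma r/32$ on each $\nu_i$. Lemma B.1, with separation $r/2$ and $\kappa=\gamma/2$, gives (8).

Now apply Lemma 3.2 to $\mathcal H_s$ with $\Lambda=12s\sqrt T$. Since $nd/N\le\lambda\le s$, we obtain $\|\mathrm{osc}(\mathcal H_s)\|_{L^4}\le C\sqrt{s\lambda}$.

If the output of $\mathrm{EWM}(\mathcal H)$ has gap in $(s/2,s]$, then $\mathrm{osc}(\mathcal H_s)>s/2$. By Markov's inequality, this has probability at most $C(\lambda/s)^2$. Summing over $s=2^js_0$ gives

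$$\mathbb E\,\Delta(\hat h)\le s_0+C\sum_{j\ge1}\frac{\lambda^2}{2^js_0}\le Cs_0.\qquad∎$$

#### B.4.2 Proof of Theorem 4.2

Let $f\in\mathcal F$ be the true mean function, and let $\hat f\in\mathcal F$ be the least-squares fit to the trial. Apply Bernstein's inequality to the excess squared losses, with a union bound over $\mathcal F$. With probability at least $0.9$,

$$\sum_{x,a}p_x\big(\hat f(x,a)-f(x,a)\big)^2\le\sigma^2:=Cn\log(2|\mathcal F|)/N.$$

Simulate the active policy on the Bernoulli instance $\hat f$, and return its recommendation. For the analysis, fix a fit $\hat f$ that satisfies the bound above.

Let $w(x,a)$ be the expected number of pulls of $(x,a)$ in the simulation. Put $\kappa=1/(300\sigma^2)$ and $S=\{(x,a):w(x,a)>\kappa p_x\}$, so that $\sum_{(x,a)\in S}p_x\le T/\kappa$. Let $\tilde f$ equal $\hat f$ on $S$ and $f$ elsewhere. By the Cauchy–Schwarz inequality and the choice of $N$,

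$$\|\tilde f-f\|\le\sigma\sqrt{T/\kappa}=\sigma^2\sqrt{300T}\le\eta.$$

The KL divergence from the run on $\hat f$ to the run on $\tilde f$ is at most $\frac{16}3\kappa\sigma^2<0.02$. So their total variation distance is at most $0.1$.

When run on $\tilde f$, the policy returns a rule with $\tilde f$-gap at most $20\varepsilon$ with probability at least $0.95$. Such a rule has $f$-gap at most $22\varepsilon$. The three failure probabilities sum to at most $1/4$. ∎
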